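# How Much Does Dynamic Sensing Save? Sharp Guarantees for Arbitrary Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic sensing measures each sample coarsely and spends further resources only where the decision is in doubt. Its benefit would seem to depend on the classifier, since nothing is gained if all samples are equally hard. We show that, for log-concave data and Gaussian noise, the samples of an accurate classifier are never equally hard. If uniform allocation has error $\epsilon$, then two rounds of sensing nearly match this error on a budget smaller by a factor of order $\log(1/\epsilon)$. This holds for every classifier in every dimension. In high dimension no number of rounds can guarantee more. For data uniform on a convex body, we determine the guaranteed saving in every dimension $d\ge2$ and for every number of rounds. Dimension two is critical and exhibits an iterated logarithm.

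## 1. Introduction

The accuracy of a feature vector often depends on a resource, such as power or recording time, that is constrained only on average. Richman and Mannor (2015) proposed to take a coarse measurement first and let it determine the quality of a second one. They characterized the optimal allocation, and concluded that the benefit should be small when all samples need about the same accuracy.

We ask how small the benefit can be. Suppose all that is known about a classifier is that its error under uniform allocation is $\epsilon$. Its decision boundary may be arbitrarily complicated. By what factor is dynamic sensing certain to reduce the budget?

Allow the error to grow to $(1+\eta)\epsilon$ for a fixed $\eta\in(0,1]$, and write $L=\log(1/\epsilon)$. For the uniform distribution on any convex body in $\mathbb R^d$, the answer is the following, up to constants that depend only on $\eta$.

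| Dimension | Two rounds | Unlimited rounds |
|---|---|---|
| $d=1$ | not determined here | $1/\epsilon$ |
| $d=2$ | $\epsilon^{-1/2}$ | $1/(\epsilon L\log L)$ |
| $3\le d\le L$ | $d\,\epsilon^{-2/(d+2)}$ | $d\,\epsilon^{-2/d}$ |
| $d>L$ | $L$ | $L$ |

The paper makes three contributions. First, it proves that two rounds save a factor of order $L$ for all log-concave data. Second, it proves larger savings in finite dimension, using an isoperimetric inequality for posterior probabilities. Third, it constructs classifiers for which these savings cannot be improved.

**Related works** Richman and Mannor (2016) quantify the saving from dividing resources among the features of a linear classifier. We divide resources among samples and allow any classifier. Stopping once the posterior is confident goes back to Wald (1947) and the reject rule of Chow (1970). It is used in multi-stage classifiers (Trapeznikov et al., 2012) and in recent adaptive sensing systems (Enttsel et al., 2026).

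In statistical terms, our question concerns the relative efficiency of sequential tests. For two simple hypotheses on a Brownian drift with symmetric errors, Doerks et al. (2026) show that the reduction in sample size lies between 36% and 75%. Composite hypotheses have been studied for a scalar parameter (Lai, 1988; Ekström and Vaicenavicius, 2015) and for finite unions of convex sets (Juditsky and Nemirovski, 2014). An iterated logarithm occurs near the boundary of a scalar test (Farrell, 1964), and logarithmic gains from adaptivity occur in sparse recovery (Haupt et al., 2011). These results concern hypotheses of a given shape. We know of no earlier determination of the worst case over all measurable hypotheses.

Several of our tools are borrowed. Smoothing and thresholding a set to control its perimeter is due to Kothari et al. (2014) and Neeman (2014). The strong log-concavity of the posterior underlies stochastic localization (Eldan, 2013). Sobolev inequalities are derived from the Brunn–Minkowski inequality by Bobkov and Ledoux (2008). Lattices with nearly flat Gaussian sums are obtained by averaging in Ling et al. (2014).

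Section 2 defines the model. Section 3 proves the guarantees, and Section 4 proves that they are sharp. Section 5 concludes.

## 2. Model Formulation

A sample is a pair $(X,Y)\in\mathbb R^d\times\{0,1\}$ with known distribution. The law $\mu$ of $X$ has density $\rho$ and support $K$. The label may be $Y=h(X)$ for a measurable classifier $h$, or it may be noisy.

A measurement of precision $t$ costs $t$ and returns
$$W_t=X+Z/\sqrt t,$$
where $Z$ is a fresh standard Gaussian vector. We write $\gamma_t$ for the density of $Z/\sqrt t$ and $\rho_t=\rho*\gamma_t$ for that of $W_t$. Let $U(r)$ be the least error probability attainable from one measurement of precision $r$. This is the error of uniform allocation.

A *$k$-round scheme* takes at most $k$ measurements and then guesses $Y$. Each precision may depend on earlier outcomes and on independent randomness. The *budget* of the scheme is its expected total precision, including that of the first measurement. Let $\beta_k(\epsilon)$ be the infimum of the budgets of $k$-round schemes with error at most $\epsilon$. We consider $2\le k\le\infty$. The architecture of Richman and Mannor has $k=2$.

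For an integer $N>d$, we say that $\mu$ has *order $N$* if $K$ is a convex body and $\rho^{1/(N-d)}$ is concave on $K$. Order $d$ means uniform on a convex body, and order $\infty$ means log-concave. A measure of order $N$ also has every larger order.

For $N<\infty$, Borell (1975) proved that
$$\mu\big((1-s)E+sF\big)^{1/N}\ge(1-s)\mu(E)^{1/N}+s\,\mu(F)^{1/N}\tag{1}$$
for nonempty compact $E,F\subset K$ and $0<s<1$. Taking $E=\{z\}$ gives, for Euclidean balls,
$$\mu(B(z,\lambda s))\le\lambda^N\mu(B(z,s)),\qquad z\in K,\ \lambda\ge1,\ s>0.\tag{2}$$

Put
$$q=N/2,\qquad S=1+q+\dots+q^{k-1},\qquad \theta=\frac1q\Big(1-\frac1S\Big),$$
with $\theta=0$ for $N=\infty$. The savings are expressed by
$$G_{N,k}(\epsilon)=\begin{cases}\min\{N,L\}\,\epsilon^{-\theta}& N\ge3,\ \text{ or } N=2 \text{ and } k<\infty,\\ 1/(\epsilon L\log L)& N=2,\ k=\infty,\\ 1/\epsilon& N=1,\ k=\infty.\end{cases}$$
All statements refer to pairs $(N,k)$ in this list. The letters $c,C$ denote positive absolute constants, and $C_\eta$ depends only on $\eta$.

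**An example** Let $\mu$ be uniform on the unit cube and let $h(x)=\mathbf 1\{x_1>1/2\}$. For large $r$, the error $\epsilon=U(r)$ has order $r^{-1/2}$. Only the samples within about $\epsilon$ of the boundary need full precision, which suggests a saving of order $1/\epsilon$. For a general classifier no such margin structure is given.

## 3. Finding the Guaranteed Saving

The main result holds for every conditional distribution of the label.

**Theorem 1.** Let $\mu$ have order $N\le\infty$, let $U(r)\le\epsilon\le1/25$, and let $0<\eta\le1$. Then
$$\beta_k\big((1+\eta)\epsilon\big)\le \frac{C_\eta\, r}{G_{N,k}(\epsilon)}.$$
When $N=2$ and $k<\infty$, the constant may also depend on $k$. In particular, every log-concave $\mu$ satisfies
$$\beta_2\big((1+\eta)\epsilon\big)\le \frac{C_\eta\, r}{\log(1/\epsilon)}.$$

*Proof.* There are six parts. Part 1 replaces the label by a set of small perimeter. Parts 2 and 3 bound the posterior uncertainty about this set. Parts 4 to 6 construct the schemes. The log-concave statement needs only Parts 1, 2 and 4.

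Rescaling $X$ multiplies all precisions by a common factor. We may therefore assume that $r$ equals a constant $r_\eta\le1$, to be chosen in Part 4.

**Part 1** Let $u(x)$ be the probability that the best rule at precision $r$ outputs 1 when $X=x$. It is the convolution of an indicator with $\gamma_r$, so it is smooth and $|\nabla u|\le\sqrt r$. Also $\mathbb E|u(X)-Y|\le\epsilon$, and hence
$$\mu(a\le u\le1-a)\le\epsilon/a,\qquad 0<a\le1/2.\tag{3}$$

For $0<\lambda<1$, let $A_\lambda=\{u>\lambda\}$ and $e_\lambda=\mathbb P(\mathbf 1_{A_\lambda}(X)\ne Y)$. The Lipschitz functions $f_n=\min\{1,n(u-\lambda)_+\}$ converge pointwise to $\mathbf 1_{A_\lambda}$. Define the perimeter $P_\lambda=\liminf_n\int|\nabla f_n|\,d\mu$.

Put $\alpha=\eta/8$. We have $|\nabla f_n|\le n\sqrt r\,\mathbf 1\{\lambda\le u\le\lambda+1/n\}$. Fubini's theorem, Fatou's lemma and (3) give
$$\int_0^1e_\lambda\,d\lambda=\mathbb E|u(X)-Y|\le\epsilon,\qquad \int_\alpha^{1-\alpha}P_\lambda\,d\lambda\le\frac{\epsilon\sqrt r}{\alpha}.$$
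Thus some $\lambda\in[\alpha,1-\alpha]$ satisfies
$$e_\lambda+\frac{\alpha^2P_\lambda}{\sqrt r}\le\frac{1+\alpha}{1-2\alpha}\,\epsilon\le\Big(1+\frac\eta2\Big)\epsilon .$$
Fix this $\lambda$ and its sequence $f_n$, and write $A=A_\lambda$ and $P=P_\lambda$. Then $P\le C_\eta\epsilon\sqrt r$. It suffices to guess $\mathbf 1_A(X)$ with error at most $2\epsilon'$, where $\epsilon'=\eta\epsilon/4$.

For $N\le2$ we need one more property of $A$. Let $\Sigma=\partial A\cap K$ and $s_0=\alpha/(2\sqrt r)$. Since $u=\lambda$ on $\Sigma$, inequality (3) shows that the $s_0$-neighborhood of $\Sigma$ has measure at most $2\epsilon/\alpha$. Take a maximal family of disjoint balls of radius $s_0$ centered on $\Sigma$. The concentric balls of radius $s+2s_0$ cover the $s$-neighborhood of $\Sigma$. By (2) and $r\le1$,
$$\mu\{x:\operatorname{dist}(x,\Sigma)\le s\}\le C_\eta\,\epsilon\,(1+s)^N.\tag{4}$$

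**Part 2** Let $M_t(w)=\mathbb P(X\in A\mid W_t=w)$ and $m_t=\min\{M_t,1-M_t\}$. Inside expectations, these functions are evaluated at $W_t$. Define
$$\Psi_N(m)=m^{1-1/N}\sqrt{\min\{N,\log(e/m)\}}.$$
For $N\ge2$, both $\Psi_N(m)$ and $\omega_N(m)=m/\Psi_N(m)$ increase on $(0,1]$. We claim that if $\mu$ has order $N\in[2,\infty]$, then
$$\mathbb E\,\Psi_N(m_t)\le CP/\sqrt t\qquad\text{for all }t>0.\tag{5}$$

We begin with $N=\infty$. Let $I=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. Suppose the density of a probability measure $\nu$ is $e^{-t|x|^2/2}$ times a log-concave function. The inequality of Bakry and Ledoux (1996) states that, for Lipschitz $f$ with values in $[0,1]$,
$$I\Big(\int f\,d\nu\Big)\le\int\sqrt{I(f)^2+|\nabla f|^2/t}\;d\nu .$$

The law of $X$ given $W_t$ is such a measure. Apply the inequality to $f_n$, bound the square root by $I(f_n)+|\nabla f_n|/\sqrt t$, and average over $W_t$. Since $I(0)=I(1)=0$, letting $n\to\infty$ gives $\mathbb E\,I(M_t)\le P/\sqrt t$. The standard bound $I(M_t)=I(m_t)\ge c\,\Psi_\infty(m_t)$ proves (5) for $N=\infty$.

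**Part 3** Now let $2\le N<\infty$. Fix $w\in\mathbb R^d$ and let $z$ be its nearest point in $K$, so that $|x-z|\le|x-w|$ on $K$. Put $R=\sqrt{N/t}$ and $D=B(z,R)\cap K$. We first show that every Lipschitz $f\ge0$ satisfies
$$\mu(D)^{1/N}\,\|f\|_{L^{N/(N-1)}(\mu)}\le\int\Big[\frac{|x-w|+R}{N}\,|\nabla f|+f\Big]d\mu.\tag{6}$$

By mollification we may take $f$ smooth. Let $f^s(x)$ be the supremum of $f(x')$ over all representations $x=(1-s)x'+sy$ with $x'\in K$ and $y\in D$. Set $f^s(x)=0$ if there is none. Since $x'-x=s(x-y)/(1-s)$,
$$f^s(x)\le f(x)+s(|x-w|+R)|\nabla f(x)|+o(s)$$
uniformly on $K$. On the other hand, write $V(a)=\mu(f\ge a)$. By (1) and the convexity of the $N$th power,
$$\mu(f^s\ge a)\ge V(a)+sN\big[\mu(D)^{1/N}V(a)^{1-1/N}-V(a)\big].$$
Integrate over $a>0$, compare the two bounds, and let $s\to0$. Minkowski's inequality gives $\|f\|_{N/(N-1)}\le\int_0^\infty V(a)^{1-1/N}da$, and (6) follows.

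Next let $\kappa(x)=e^{-t|x-w|^2/2}$, and let $\mathcal E$ be a standard exponential variable. Using (2), and $\Gamma(1+q)\le q^q$ for $q\ge1$,
$$\int\kappa\,d\mu\le\mathbb E\,\mu\big(B(z,\sqrt{2\mathcal E/t})\big)\le\mu(D)\,\mathbb E\max\{1,(\mathcal E/q)^q\}\le2\mu(D).$$

Apply (6) to $f=\kappa^{1-1/N}g$, where $g$ is $f_n$ or $1-f_n$. With $v=|x-w|/R$, the integrand on the right is at most
$$(1+v+v^2)\,e^{v^2/2}\,\kappa(x)\Big[\frac{|\nabla g|}{\sqrt{Nt}}+g\Big]\le Ce^{-t'|x-w|^2/2}\Big[\frac{|\nabla g|}{\sqrt{Nt}}+g\Big],$$
where $t'=t(1-\frac3{2N})$. Note that $t'\ge t/4$. Also $(t/t')^{d/2}\le4$, because $d\le N$. Multiplying by $(t/2\pi)^{d/2}$, we obtain
$$\rho_t(w)\,\mathbb E\big[g(X)^{\frac N{N-1}}\mid W_t=w\big]^{1-\frac1N}\le C\int\gamma_{t'}(w-x)\Big[\frac{|\nabla g|}{\sqrt{Nt}}+g\Big]d\mu(x).$$

Let $\sigma(w)=\liminf_n\int\gamma_{t'}(w-x)|\nabla f_n|\,d\mu(x)$. Fatou's lemma gives $\int\sigma(w)\,dw\le P$. Letting $n\to\infty$ and taking the better of the two choices of $g$ yields
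$$\rho_t\,m_t^{1-1/N}\le C\big[\sigma/\sqrt{Nt}+\rho_{t'}m_{t'}\big].$$
Since $\rho_t\le4\rho_{t'}$, both sides can be truncated:
$$\rho_t\min\{m_t^{1-1/N},e^{-N}\}\le C\big[\sigma/\sqrt{Nt}+\rho_{t'}\min\{m_{t'},e^{-N}\}\big].$$

We have $\sqrt N\min\{m,e^{-N}\}\le\Psi_\infty(m)$. Integrating over $w$ and applying Part 2 at precision $t'$ therefore gives
$$\sqrt N\;\mathbb E\min\{m_t^{1-1/N},e^{-N}\}\le CP/\sqrt t.$$
Finally, treating $m\le e^{-2N}$ and $m>e^{-2N}$ separately shows that
$$\Psi_N(m)\le\sqrt N\min\{m^{1-1/N},e^{-N}\}+e^2\,\Psi_\infty(m).$$
Together with Part 2, this proves (5).

**Part 4** Recall that $P\le C_\eta\epsilon\sqrt r$. Choose $r_\eta$ so small that (5) becomes
$$\mathbb E\,\Psi_N(m_t)\le\epsilon'/\sqrt t\tag{7}$$
for every order $N\ge2$ that $\mu$ has.

A *round with parameters $(t,\delta)$* takes a fresh measurement of precision $t$. If $m_t\le\delta$, it stops and outputs the more probable value of $\mathbf 1_A(X)$. Otherwise it continues. By (7) and the monotonicity of $\Psi_N$ and $\omega_N$,
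$$\mathbb P(\text{stop and err})\le\frac{\epsilon'\omega_N(\delta)}{\sqrt t},\qquad \mathbb P(\text{continue})\le\frac{\epsilon'\omega_N(\delta)}{\delta\sqrt t}.\tag{8}$$

To analyze a sequence of rounds, imagine that all their measurements are drawn in advance. The total error is at most the sum of the rounds' errors. The probability of paying for a round is at most the continuation probability of the preceding one. We call $(t,\delta)=(1,1)$ the *final round*. It always stops, and its error is at most $\epsilon'$.

Suppose that $N>L$, which includes $N=\infty$. Use the round $(2/L,\sqrt\epsilon)$ followed by the final round, and apply (8) with order $\infty$. Since $\omega_\infty(\sqrt\epsilon)\le\sqrt{2/L}$, the error is at most $2\epsilon'$ and the budget is at most $2/L+\sqrt\epsilon\le3/L$. Here $\theta\le2/L$, so $G_{N,k}\le e^2L$. This proves the theorem for $N>L$.

**Part 5** Suppose that $2\le N\le L$ and $k<\infty$. Define $s_1=\epsilon^\theta$ and $s_{j+1}=\epsilon^{\theta-1}s_j^q$. The exponent of $\epsilon$ in $s_k$ is $\theta S-(S-1)/q=0$, so $s_k=1$. For $j=1,\dots,k$ use the parameters
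$$\delta_j=\min\{1,\,64^jNs_j^q\},\qquad t_j=4^j\omega_N(\delta_j)^2.$$
Since $\delta_k=1$, the scheme stops by round $k$. By (8), its error is at most $\sum_j2^{-j}\epsilon'\le\epsilon'$.

Round $j$ continues with probability at most $\epsilon/(128^jNs_j^q)$. This follows from (8) if $\delta_j<1$, and the probability is zero otherwise. Moreover $\omega_N(\delta)^2\le\delta^{1/q}$ and $N^{1/q}\le3$. Hence the expected cost of round $j+1$ is at most
$$3\,(4\cdot64^{1/q})^{j+1}s_{j+1}\cdot\frac{\epsilon}{128^jNs_j^q}\le C\Big(\frac{64^{1/q}}{32}\Big)^j\frac{\epsilon^\theta}{N}.$$
The ratio $64^{1/q}/32$ is at most $1/2$ for $N\ge3$, and equals 2 for $N=2$.

For the first round, $q\theta\ge1/2$ gives $\delta_1\le\min\{1,64L\sqrt\epsilon\}$. Thus $\log(e/\delta_1)\ge cL\ge cN$, and $t_1\le C\epsilon^\theta/N$. Summing the costs proves the theorem for finite $k$.

For $N\ge3$ and $k=\infty$, use a finite number of rounds for which $S\ge L$. This changes $\epsilon^\theta$ by a factor of at most $e$.

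**Part 6** It remains to treat $N\le2$ and $k=\infty$. Here $d\le2$ and $\mu$ has order 2, so (7) gives $\mathbb E\sqrt{m_t}\le\epsilon'/\sqrt t$.

For $t\le1$ and $b\ge1$, call $w$ *near* if $\operatorname{dist}(w,\Sigma)\le b/\sqrt t$, and *far* otherwise. If $W_t$ is near, then $\operatorname{dist}(X,\Sigma)\le(b+|Z|)/\sqrt t$. By (4),
$$\mathbb P(W_t\text{ near})\le C_\eta\,\epsilon\,(b/\sqrt t)^N.\tag{9}$$

If $w$ is far, the convex set $B(w,b/\sqrt t)\cap K$ misses $\partial A$. It therefore lies entirely in $A$ or entirely in its complement. Now use $\gamma_t(x)\le2e^{-t|x|^2/4}\gamma_{t/2}(x)$. Each of $\rho_tM_t$ and $\rho_t(1-M_t)$ is at most twice its value at precision $t/2$. At a far point, one of them gains a further factor $e^{-b^2/4}$. Take their geometric mean, use $m_t/2\le M_t(1-M_t)\le m_t$, and integrate:
$$\mathbb E\big[\sqrt{m_t};\,W_t\text{ far}\big]\le2\sqrt2\,e^{-b^2/8}\,\mathbb E\sqrt{m_{t/2}}\le4e^{-b^2/8}\epsilon'/\sqrt t.\tag{10}$$

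Let $J=\lceil L\rceil$. Use the precisions $t=e^{-j}$ for $j=J,J-1,\dots,1$, followed by the final round. The stopping rules are as follows, and the output is always the more probable value of $\mathbf 1_A(X)$.

For $N=2$, take $b^2=8\log(4J)$ and stop when $W_t$ is far and $m_t\le t$. On that event $m_t\le\sqrt t\sqrt{m_t}$, so by (10) each of these rounds has error at most $\epsilon'/J$. Markov's inequality gives $\mathbb P(m_t>t)\le\epsilon'/t$. With (9), each round continues with probability at most $C_\eta\epsilon b^2/t$. The next round costs $et$, so the budget is at most
$$e^{-J}+C_\eta\,\epsilon\, b^2J\le C_\eta\,\epsilon L\log L.$$

For $N=1$, take $b_j^2=8(j+2)$ at precision $e^{-j}$ and stop whenever $W_t$ is far. By (10), the errors of these rounds sum to at most $\sum_{j\ge1}4e^{-2-j/2}\epsilon'\le\epsilon'$. By (9), the budget is at most $e^{-J}+C_\eta\epsilon\sum_jb_je^{-j/2}\le C_\eta\epsilon$.

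In both cases the final round adds at most $\epsilon'$ to the error. □

**Remark 1.** The theorem extends to densities within a factor $H$ of a density $\rho^0$ of order $N$, with constants that also depend on $H$. Indeed, Part 1 uses no concavity before the covering argument. Its bounds on the perimeter and on the $s_0$-neighborhood transfer to $\rho^0$. One then runs the scheme designed for $\rho^0$, with $\epsilon'/H$ in place of $\epsilon'$. This covers every density bounded above and below on a convex body. Some assumption on the data is necessary, since the saving for a symmetric two-point distribution stays bounded (Doerks et al., 2026).

**Remark 2.** The theorem fails for $\eta=0$. Let $\mu$ be uniform on the unit ball. Let $Y=1$ for $|X|\le1/4$, let $Y=0$ for $|X|\ge1/2$, and let $Y$ be a fair coin in between. For large $r$, thresholding $|W_r|$ at $3/8$ comes within $e^{-r/200}$ of the Bayes error, and $U(r)\le2^{-d}$.

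Consider a scheme with error at most $U(r)$ and total precision $\tau$. At some point $x_1$ of the inner ball it outputs 0 with probability at most $4^de^{-r/200}$. On a set of points $x$ of measure at least $1/4$, it outputs 0 with probability at least $1/2$. For these $x$, the relative entropy between the two transcripts satisfies
$$\tfrac12|x-x_1|^2\,\mathbb E[\tau\mid X=x]\ge\tfrac12(r/200-d\log4)-\log2.$$
So the budget is at least $cr$ for large $r$.

In the example of Section 2, Theorem 1 can be applied to the first coordinate alone, with $N=1$. This confirms a saving of order $1/\epsilon$. The next section shows that general classifiers can save far less.

## 4. The Hardest Classifiers

The hardest classifiers have a rare class made of small balls, spread so evenly that a coarse measurement cannot exclude it. Such a classifier exists for every reasonable data distribution.

**Theorem 2.** There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\mu$ have a bounded, almost everywhere continuous density on $\mathbb R^d$, and let $\epsilon\le\epsilon_0$. Then there are a classifier $h$ and a precision $r>0$ such that, for $Y=h(X)$,
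$$U(r)\le\epsilon\qquad\text{and}\qquad\beta_k(2\epsilon)\ge\frac{c\,r}{G_{d,k}(\epsilon)}$$
for every $k$ for which $G_{d,k}$ is defined.

The table in Section 1 follows from the two theorems with $N=d$. They also show that the guaranteed saving has order exactly $L$ for every log-concave distribution in dimension $d\ge L$.

*Proof.* Part 1 constructs the classifier. Part 2 shows that an accurate scheme must spend a large precision on the rare class. Part 3 converts this into a bound on the budget. Part 4 refines the bound in the plane, and Part 5 treats $d>L$. Until then, assume $d\le L$ and put $q=d/2$. Throughout, $\epsilon_0$ is sufficiently small.

**Part 1** Let $p=20\epsilon$, and let $B$ be the centered ball of volume $p(2\pi)^q$. Its radius $a$ satisfies
$$a^2=2p^{1/q}\,\Gamma(1+q)^{1/q}\ge d\,p^{1/q}/e.$$

We need a lattice $\Lambda$ of covolume $(2\pi)^q$ such that the balls $z+B$, $z\in\Lambda$, are disjoint and
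$$\sum_{z\in\Lambda}e^{-|z|^2/2}\le3.$$
For $d\le2$ take $\sqrt{2\pi}\,\mathbb Z^d$. For $d\ge3$ use the mean value theorem of Siegel (1945). It implies that, for integrable $F\ge0$, some lattice of this covolume has $\sum_{z\ne0}F(z)\le(2\pi)^{-q}\int F$. With $F(x)=e^{-|x|^2/2}+\mathbf 1\{|x|\le2a\}$, the right side is $1+2^dp<2$. Nonzero lattice points come in pairs, so both requirements hold.

Let $A=\Lambda+B$, $h=\mathbf 1_A$ and $Q_t=\mathbf 1_A*\gamma_t$. The periodic function $\sum_{z\in\Lambda}\gamma_t(x-z)$ has positive Fourier coefficients, so its maximum is at $x=0$. Therefore
$$Q_t(w)\le3p\,t^q\qquad\text{for all }w\text{ and all }t\ge1.\tag{11}$$

We replace the sample by $X=\ell X_0$, where $X_0\sim\mu$ and $\ell$ is large. This is equivalent to shrinking $A$ and rescaling all precisions. As $\ell\to\infty$, the law of $X$ modulo $\Lambda$ tends to the uniform law in total variation. Hence $\mathbb P(X\in A)\to p$. The error of the rule $h(W_r)$ tends to a limit that is at most
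$$\frac{\mathbb E\operatorname{vol}\big(B\,\triangle\,(B+Z/\sqrt r)\big)}{(2\pi)^q}\le\sqrt{\frac2{\pi r}}\;\frac{\operatorname{area}(\partial B)}{(2\pi)^q}=\sqrt{\frac2\pi}\,\frac{pd}{a\sqrt r}.$$
Take $r=1100\,d\,p^{-1/q}$. The last expression is then below $0.8\epsilon$, so $U(r)\le\epsilon$ for large $\ell$.

**Part 2** Realize all measurements as normalized increments of one path $tX+\Xi_t$, where $\Xi$ is an independent Brownian motion. Let $\mathcal F_t$ be generated by this path up to time $t$ and by the scheme's randomness. The total precision $\tau$ is a stopping time, and the output is $\mathcal F_\tau$-measurable.

Now $W_t=X+\Xi_t/t$ is a sufficient statistic. The process $M_t=\mathbb P(X\in A\mid\mathcal F_t)$ is a positive continuous martingale, given by
$$M_t=\frac{\int\gamma_t(y)\,\mathbf 1_A(W_t-y)\,\rho\big(X_0+(\Xi_t/t-y)/\ell\big)\,dy}{\int\gamma_t(y)\,\rho\big(X_0+(\Xi_t/t-y)/\ell\big)\,dy}.$$
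Almost surely, $\sup_{t\ge1}|\Xi_t/t|$ is finite and the bounded function $\rho$ is positive and continuous at $X_0$. It follows that $\sup_{t\ge1}|M_t-Q_t(W_t)|\to0$ almost surely as $\ell\to\infty$.

Let $\mathcal G$ be the event that this supremum is at most $p$. Fix $\ell$ so large that $\mathbb P(\mathcal G^c)\le p/20$ and $|\mathbb P(X\in A)-p|\le p/20$. By (11),
$$M_t\le4p\,t^q\qquad\text{on }\mathcal G,\text{ for all }t\ge1.\tag{12}$$

Put $t_*=(16p)^{-1/q}\ge1$, and note that $r\le Cd\,t_*$. Consider any scheme with finite budget and error at most $2\epsilon=p/10$. It outputs 1 with probability at most $1.2p$. The event
$$E=\{\tau\le t_*,\ \text{the output is }1,\ M_{t_*}\le1/4\}$$
belongs to $\mathcal F_{t_*}$. Thus $\mathbb P(E,\,X\in A)=\mathbb E[M_{t_*};E]\le0.3p$.

On $\mathcal G$ we have $M_{t_*}\le1/4$. So if $X\in A$, $\mathcal G$ holds and $\tau\le t_*$, then either the scheme errs or $E$ occurs. Consequently the event $\Omega=\{X\in A,\ \tau>t_*\}\cap\mathcal G$ satisfies
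$$\mathbb P(\Omega)\ge(0.95-0.05-0.1-0.3)\,p=p/2.$$

**Part 3** Let $T\ge1$ be a finite stopping time, and let $\zeta\ge0$ be $\mathcal F_T$-measurable. By optional stopping,
$$\mathbb E\,\zeta=\mathbb E[\zeta/M_T;\,X\in A]\ge\mathbb E[\zeta/M_T;\,\Omega].\tag{13}$$

Suppose first that $k<\infty$ and $d\ge2$. Let $r_1,\dots,r_k$ be the precisions used, and put $T_j=\max\{1,r_1+\dots+r_j\}$ with $T_0=1$. The precision $r_j$ is $\mathcal F_{T_{j-1}}$-measurable. By (12) and (13),
$$\mathbb E\,\tau\ge\frac{\mathbb E[b;\Omega]}{4p},\qquad\text{where } b=\sum_{j=1}^k\frac{r_j}{T_{j-1}^{\,q}}.$$

On $\Omega$ we have $b\ge1$, since the denominators equal 1 up to and including the round in which the total precision reaches 1. Therefore
$$T_j\le T_{j-1}+b\,T_{j-1}^{\,q}\le2b\,T_{j-1}^{\,q}.$$
Iterating gives $t_*\le T_k\le(2b)^S$. Hence
$$\mathbb E\,\tau\ge\frac{t_*^{1/S}}{16}=\frac{t_*\,(16p)^\theta}{16}\ge\frac{c\,r\,\epsilon^\theta}{d}.$$

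For $k=\infty$, apply (13) with $\zeta=\mathbf 1\{\tau>t\}$ and $T=\max\{1,t\}$, and integrate over $t$:
$$\mathbb E\,\tau\ge\mathbb E\Big[\int_0^{t_*}\frac{dt}{M_{\max\{1,t\}}};\,\Omega\Big]\ge\frac18\int_0^{t_*}\frac{dt}{\max\{1,t\}^q}.\tag{14}$$
For $d\ge3$ this is at least $1/8\ge cr\epsilon^{2/d}/d$. For $d=1$ it is at least $\sqrt{t_*}/8=2p\,t_*\ge cr\epsilon$.

**Part 4** For $d=2$ and $k=\infty$, the last bound in (14) misses the factor $\log L$. We recover it from the times at which noise carries the observation away from the disc containing $X$.

Here $a^2=2p$. Put $\xi_t=\Xi_t/\sqrt t$ and $\mathcal T=[p^{-1/4},p^{-1/2}]\subset[1,t_*]$. Suppose that $\Omega$ holds, $t\in\mathcal T$ and $|\xi_t|^2\le\log L$. Every point $x$ of the disc containing $X$ satisfies
$$\tfrac t2|W_t-x|^2\ge\tfrac12|\xi_t|^2-2a\sqrt t\,|\xi_t|\ge\tfrac12|\xi_t|^2-\log2.$$
This disc therefore contributes at most $2pt\,e^{-|\xi_t|^2/2}$ to $Q_t(W_t)$. The other discs are at distance at least 1 from $W_t$, so together they contribute at most $e^{-t/2}\le p$. Since $te^{-|\xi_t|^2/2}\ge p^{-1/4}L^{-1/2}\ge1$, we get
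$$M_t\le4p\,t\,e^{-|\xi_t|^2/2}.$$

Define
$$F(\xi)=e^{|\xi|^2/2}\,\mathbf 1\{|\xi|^2\le\log L\},\qquad \mathcal J=\int_{\mathcal T}F(\xi_t)\,\frac{dt}t.$$
The first inequality in (14) now gives $\mathbb E\,\tau\ge\mathbb E[\mathcal J;\Omega]/(4p)$.

In the plane, $|\xi_t|^2/2$ is standard exponential. Thus $\mathbb EF(\xi_t)=\frac12\log L$ and $\mathbb EF(\xi_t)^2\le\sqrt L$. For $s\le t$, the Gaussian vectors $\xi_s$ and $\xi_t$ have correlation $\sqrt{s/t}$. Expanding $F$ in Hermite polynomials gives $\operatorname{Cov}(F(\xi_s),F(\xi_t))\le\sqrt{s/t}\,\sqrt L$. It follows that
$$\mathbb E\mathcal J=\tfrac18\log(1/p)\log L,\qquad\operatorname{Var}\mathcal J\le\log(1/p)\sqrt L.$$

By Chebyshev's inequality, $\mathbb P(\mathcal J<\mathbb E\mathcal J/2)\le1/10$. Since $\mathcal J$ is independent of $X$,
$$\mathbb P(\Omega,\ \mathcal J\ge\mathbb E\mathcal J/2)\ge p/2-\mathbb P(X\in A)/10\ge p/4.$$
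Hence $\mathbb E\,\tau\ge\mathbb E\mathcal J/32\ge cL\log L$. As $r=110/\epsilon$, this is the required bound.

**Part 5** If $d>L$, let $A$ be the set constructed in dimension $d'=\lfloor L\rfloor$, multiplied by $\mathbb R^{d-d'}$. Then $Q_t$ depends only on the first $d'$ coordinates, and Parts 1 to 3 hold with $q=d'/2$. Every scheme with error at most $2\epsilon$ therefore has budget at least $cr\epsilon^{2/d'}/d'$, which has order $r/L$. Since $G_{d,k}\ge L$, the theorem follows. □

**Remark 3.** Few rounds are needed for the full saving. For $d\ge3$, Part 5 of the proof of Theorem 1 uses $O(\log L)$ rounds. For $d>L$, two rounds are within a constant factor of continuous monitoring on the worst classifier. The schemes of Theorem 1 also discard all earlier measurements, whereas Theorem 2 allows them to be combined.

## 5. Conclusion

For log-concave data, diversity in classification difficulty need not be assumed. It follows from isoperimetry as soon as the classifier is accurate. For uniform data on a convex body, the resulting saving is polynomial in $1/\epsilon$ in fixed dimension. It decreases with the dimension until it reaches order $\log(1/\epsilon)$, and it never falls below that order.

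Apart from the one-dimensional case with finitely many rounds, two questions remain open:

- For log-concave distributions with tails, such as the Gaussian, Theorems 1 and 2 match only when $d$ is at least of order $\log(1/\epsilon)$. The guaranteed saving in lower dimension is not determined here.
- Our schemes use posterior probabilities under a known distribution, and we make no claim about the cost of computing them. It would be useful to know how much training data and computation are needed to attain the same savings.
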